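\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\title{Exactly Optimal Noisy Decision Trees for OR,\\ via Local Moves and a Pooled Difference Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ coins has bias $1/2-\eps$ or $1/2+\eps$, and we must decide, by tossing coins adaptively, whether any has the larger bias. This is the problem of computing OR with noisy queries. For one coin, Wald's sequential test is exactly optimal. For more coins, the complexity has been known only asymptotically. We determine an exactly optimal decision tree for every $n$, every noise level and every depth, and give a formula for its worst-case error. We also find the least worst-case expected number of queries in closed form, in a range that includes every noise level, every error probability at most $1/3$ and every $n\ge54$. For example, with noise $1/3$ and error $1/3$, it equals $2n-\frac32+2^{-n}$. The optimal policy always tosses a coin that currently looks heaviest, and applies the one-coin difference policy to the pooled outcomes. The proofs use three local moves on colorings of a lattice, and a coupling that identifies the worst inputs.
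\end{abstract}

\section{Introduction}

There are $n$ coins on a table. Each is either \emph{light}, landing heads with probability $p=1/2-\eps$, or \emph{heavy}, landing heads with probability $q=1/2+\eps$, where $0<\eps<1/2$ is known. We may toss the coins in any adaptive order, and want to know whether at least one is heavy. A toss is a query to a bit that is answered incorrectly with probability $p$. The task is therefore to compute OR in the noisy decision tree model of Feige, Raghavan, Peleg and Upfal \cite{FRPU}.

For $n=1$ there is an exact answer. The \emph{difference policy}, or \emph{linear policy}, tosses until the number of heads minus the number of tails reaches one of two thresholds. It is Wald's Sequential Probability Ratio Test, and is optimal by the Wald--Wolfowitz theorem \cite{WW}. Pabbaraju, Valiant and Verma \cite{PVV} recently gave an elementary proof for symmetric thresholds. They view a policy as a coloring of a lattice and improve it by local changes.

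For $n\ge2$ a policy must also choose which coin to toss, and must work on all $2^n$ inputs. The known results are asymptotic. The sharpest states that, when the error probability $\delta$ tends to zero, the optimal expected number of queries is $(1\pm o(1))\,n\ln(1/\delta)/D_{\mathrm{KL}}(p\|q)$ \cite{ZWGJW}. This leaves open the optimal policy, and also the leading constant at a fixed error probability such as $1/3$.

We show that the problem has an exact solution. One rule for choosing coins is optimal for every depth and every trade-off between the two kinds of error. When the cost is the expected number of tosses, the best stopping rule is the difference policy itself. It is applied once, to all the tosses together, without regard to which coin produced them.

\subsection{Main Results}

An input $y\in\{0,1\}^n$ records which coins are heavy, and its weight $|y|$ is their number. A policy may use private randomness. It stops almost surely, after $T$ tosses, and answers $\yes$ or $\no$. Its two error probabilities are
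\[
\delta^-=\Pr\nolimits_0[\yes],\qquad \delta^+=\max_{y\ne0}\Pr\nolimits_y[\no].
\]
The \emph{state} is the vector $x\in\Z^n$, where $x_i$ is the number of heads minus the number of tails seen on coin $i$. A coin with the largest $x_i$ is a \emph{leader}. We write $D=\sum_ix_i$ for the pooled difference.

The \emph{leader schedule} puts the coins in a uniformly random order and cycles through them. It tosses the current coin until that coin has shown more tails than heads during the current visit, and then moves to the next. This schedule always tosses a leader, and does not depend on $\eps$.

Our first result says that no other schedule is ever needed. It also covers the promise problem in which there are either no heavy coins or at least $s$ of them. OR is the case $s=1$.

\begin{theorem}[Optimality of the Leader Schedule]\label{thm:leader}
Let $1\le s\le n$, and let $\cP$ be any policy that makes at most $N$ tosses. There is a policy $\cQ$ that uses the leader schedule and has the following properties.
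\begin{enumerate}
\item On input $0$, the pair (number of tosses, answer) has the same distribution under $\cQ$ as under $\cP$.
\item $\displaystyle\max_{|y|\ge s}\Pr\nolimits_y[\cQ\text{ answers }\no]\le\max_{|y|=s}\Pr\nolimits_y[\cP\text{ answers }\no]$.
\end{enumerate}
\end{theorem}

Let $\alpha=q/p$. Let $\Exp:\mathbb R\to(0,\infty)$ equal $\alpha^d$ at each integer $d$ and be linear between consecutive integers. It is increasing and convex. Let $\Log$ be its inverse. Finally, put
\[
L_s(x)=\binom ns^{-1}\sum_{|y|=s}\alpha^{\langle x,y\rangle}.
\]

\begin{theorem}[The Optimal Tree of Each Depth]\label{thm:depth}
Fix any $n,s,N,\eps$ and $\delta_0\in[0,1]$. Among policies with at most $N$ tosses and $\delta^-\le\delta_0$, the error $\max_{|y|\ge s}\Pr_y[\no]$ is minimized by making $N$ tosses with the leader schedule and comparing $L_s(x)$ with a threshold, randomizing at equality. The least worst-case error $\max(\delta^-,\delta^+)$ of a noisy decision tree of depth $N$ for OR is
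\begin{equation}\label{eq:depth}
\max_{\lambda\ge0}\ \frac1{1+\lambda}\sum_{h=0}^N\ \sum_{m=(N-2h)^+}^{N-h}\left[\binom N{h+m}-\binom N{h+m+1}\right]p^hq^{N-h}\min\{\lambda,\ell_{h,m}\},
\end{equation}
where $\ell_{h,m}=\Exp(-m/n)+\alpha^{-\lfloor m/n\rfloor}(\alpha^{2h-N+m}-1)/n$.
\end{theorem}

We next allow unbounded depth and count the expected number of tosses. For integers $K,B\ge0$, not both zero, the \emph{pooled linear policy} $\cP_{K,B}$ follows the leader schedule until $D=-K$ or $D=B$. It answers $\no$ in the first case and $\yes$ in the second.

\begin{theorem}[Optimality of the Pooled Linear Policy]\label{thm:linear}
Let $\delta_0,\delta_1>0$ satisfy $\delta_0+\delta_1<1$, and define
\begin{equation}\label{eq:value}
d_0=n\Log\frac{\delta_1}{1-\delta_0},\qquad
d_1=\Log\frac{1-(1-\delta_0)\Exp(d_0)}{\delta_0},\qquad
H^*=-\frac{(1-\delta_0)d_0+\delta_0d_1}{2\eps}.
\end{equation}
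Consider all policies with $\delta^-\le\delta_0$ and $\delta^+\le\delta_1$.
\begin{enumerate}
\item[(a)] The minimum of $\E_0[T]$ is $H^*$. It is attained by an explicit mixture $\cP^*$ of at most four pooled linear policies.
\item[(b)] Suppose that $n\ge2$, that $\delta_0=\delta_1=\delta$, and that
\begin{equation}\label{eq:range}
n\ge27\,\frac{1-\delta}{1-2\delta}\qquad\text{or}\qquad\delta\le\frac{p^2}{100}.
\end{equation}
Then the minimum of $\max_y\E_y[T]$ is also $H^*$, and $\cP^*$ attains it.
\end{enumerate}
\end{theorem}

In particular, $H^*$ is the noisy query complexity of OR at every noise level whenever $\delta\le1/3$ and $n\ge54$. For $p=\delta=1/3$ we have $\alpha=2$, $d_0=-n$ and $d_1=\frac32-2^{-n}$, so
\[
H^*=2n-\tfrac32+2^{-n}.
\]
Outside the range \eqref{eq:range}, $H^*$ is still a lower bound on the worst-case expected cost, but we do not determine the optimum (see Remark~\ref{rem:small}).

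\section{Related Work}

Feige et al.\ \cite{FRPU} showed that, at constant noise, OR has noisy decision tree depth $\Theta(n\log(1/\delta))$. Zhu, Wang, Ghaddar, Jiao and Wang \cite{ZWGJW} found the leading constant of the expected cost for $\delta=o(1)$. Gu, Li and Xu obtained sharp asymptotics for threshold functions \cite{GLX25} and lower bounds for general Boolean functions \cite{GLX26}. Castro \cite{Castro} proved lower bounds for the Gaussian version of the promise problem. As in much of this work, our lower bounds compare the zero input with the inputs of least weight through a change of measure. We know of no earlier exact determination of the depth or expected cost of noisy OR.

Following the leader is an old idea in \emph{search}, where a target is known to exist and has to be located. Posner and Rumsey \cite{PR} and Zigangirov \cite{Zig} studied it for Brownian signals. Ernst, Rogers and Zhou \cite{ERZ} showed that it can be suboptimal for non-uniform priors. Two recent preprints prove its optimality for Brownian search, from the uniform prior \cite{Yes} and over a fixed horizon \cite{Fixed}. In discrete time, Casta\~n\'on \cite{Cas} proved a fixed-horizon result for symmetric noise, and Chandrasekaran and Karp \cite{CK} solved the problem of finding a heavy coin in an infinite supply. Cyclic schedules like ours appear in the work of Dragalin \cite{Dra}. The exact optimality results in this line concern locating a target. Ours concern whether a target exists, and hold in the worst case over any number of targets.

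Several ingredients of the proof are borrowed. The language of colorings and local moves is from \cite{PVV}. Interchanging two consecutive experiments is a classical device in bandit theory \cite{Fel,Rod}. The decomposition in Step 3 is a discrete form of Williams' decomposition of a path at its minimum \cite{Wil}. The mixing weights in Step 5 are those of Hall's solution to the Skorokhod embedding problem \cite{Hall}. The conditional duration formula in Step 6 is known \cite{Stern}.

\section{Preliminaries and Proof Overview}

\subsection{Preliminaries}

A history that ends in state $x$ is $\alpha^{\langle x,y\rangle}$ times as likely on input $y$ as on input $0$. Hence, for every policy,
\begin{equation}\label{eq:change}
\binom ns^{-1}\sum_{|y|=s}\Pr\nolimits_y[\no]=\E_0\big[L_s(x(T))\,\mathbf 1_{\no}\big].
\end{equation}
On input $0$, a toss of coin $i$ acts on functions of the state by
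\[
S_if(x)=p\,f(x+e_i)+q\,f(x-e_i).
\]
These operators commute. Since $p\alpha+q/\alpha=1$, we have $S_iL_s=L_s$.

On input $0$, whichever coins are tossed, $D$ is a random walk that steps up with probability $p$. Thus $\alpha^{D}$ is a nonnegative martingale. Optional stopping and Wald's identity give
\begin{equation}\label{eq:wald}
\E_0[\alpha^{D_T}]\le1,\qquad 2\eps\,\E_0[T]=-\E_0[D_T]\quad\text{whenever }\E_0[T]<\infty.
\end{equation}
For $B\ge1$ and $m\ge0$, the probability that this walk reaches $-m$ before $B$ is
\begin{equation}\label{eq:ruin}
r_m=\frac{1-\alpha^{-B}}{1-\alpha^{-B-m}}.
\end{equation}

We call each visit of the leader schedule to a coin a \emph{run}, and number the runs $0,1,2,\dots$. Run $m$ starts when $D$ first equals $-m$ and ends when $D$ first equals $-m-1$. At the start of run $m=nj+r$, where $0\le r<n$, there are $r$ coins at level $-j-1$. The remaining coins, including the current one, are at level $-j$. During run $m$ we therefore have
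\begin{equation}\label{eq:L1}
L_1(x)=\Exp(-m/n)+\alpha^{-\lfloor m/n\rfloor}(\alpha^{D+m}-1)/n.
\end{equation}
We abbreviate $\nu=1-1/\alpha$ and $\phi(z)=\Exp(-z)$.

\subsection{Proof Overview}

A policy that uses the leader schedule is described by a coloring of the pairs (time, state). Blue means ``answer $\yes$'', red means ``answer $\no$'' and white means ``continue''.

Step 1 orders the states by how strongly they suggest a heavy coin. Step 2 considers a toss of a coin that is not a leader. If heads would lead to a blue cell, or tails to a red cell, the order shows that tossing a leader is at least as good. Otherwise both outcomes lead to white cells. One toss cannot overtake the leader, so the leader is tossed next in either case, and the two tosses can be interchanged. These three moves settle the average case over inputs of weight $s$.

Step 3 passes to the worst case. Because the biases are symmetric, a run of a heavy coin that ends looks exactly like a run of a light coin. An extra heavy coin is therefore invisible until it starts a run that never ends, and from then on it only helps.

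Steps 4 and 5 reduce the expected cost on input $0$ to a question about the single walk $D$, and answer it. Step 6 shows that no other input is more expensive.

\section{Proof of Optimality}

\subsection*{Step 1: Ordering the states}

For $x,x'\in\Z^n$, write $x\preceq x'$ if
\[
\sum_i(x_i-k)^+\le\sum_i(x'_i-k)^+\qquad\text{for every }k\in\Z.
\]
This is weak majorization. Equivalently, for every $r$, the sum of the $r$ largest entries of $x$ is at most the corresponding sum for $x'$. We call $f$ \emph{monotone} if $x\preceq x'$ implies $f(x)\le f(x')$. Monotone functions are symmetric. Every symmetric, convex and coordinatewise increasing function on $\mathbb R^n$ is monotone \cite[Chapters 3 and 4]{MOA}. In particular, $L_s$ is monotone.

Let $x^\uparrow$ and $x^\downarrow$ be the states obtained by adding $1$ and $-1$ to a largest entry of $x$. For symmetric $f$, put $S_*f(x)=pf(x^\uparrow)+qf(x^\downarrow)$.

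\begin{claim}[Tossing a Leader Preserves the Order]\label{cl:order}
If $x\preceq x'$, then $x^\uparrow\preceq x'^\uparrow$ and $x^\downarrow\preceq x'^\downarrow$. Consequently $S_*$ preserves monotonicity. Moreover, if $x_j\le x_i$, then
\begin{equation}\label{eq:chain}
x-e_i\ \preceq\ x-e_j\ \preceq\ x+e_j\ \preceq\ x+e_i.
\end{equation}
\end{claim}

\begin{proof}
Passing to $x^\uparrow$ adds $1$ to the sum of the $r$ largest entries, for every $r\ge1$. Passing to $x^\downarrow$ replaces the integer $F=\sum_i(x_i-k)^+$ by $(F-1)^+$. Both operations preserve the defining inequalities. For \eqref{eq:chain}, note that subtracting $e_i$ lowers $F$ by $\mathbf 1\{x_i>k\}$, while adding $e_i$ raises it by $\mathbf 1\{x_i\ge k\}$.
\end{proof}

A coloring of $\{0,\dots,N\}\times\Z^n$ is \emph{monotone} if no cell at time $N$ is white and, at each time, the blue states are closed upward and the red states are closed downward under $\preceq$. We identify such a coloring with the policy that follows the leader schedule until it reaches a cell that is not white.

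\subsection*{Step 2: Three local moves}

Fix real numbers $a_0,\dots,a_N$ and $b_0,\dots,b_N$, and let $\lambda\ge0$. For a policy with at most $N$ tosses, define the Bayes risk
\[
R=\E_0\Big[a_T\mathbf 1_{\yes}+\big(b_T+\lambda L_s(x(T))\big)\mathbf 1_{\no}\Big].
\]

\begin{lemma}[A Monotone Coloring Minimizes the Risk]\label{lem:moves}
The minimum of $R$ over all policies with at most $N$ tosses is attained by a monotone coloring.
\end{lemma}

\begin{proof}
Define
\[
V_N=\min\{a_N,\ b_N+\lambda L_s\},\qquad V_t=\min\{a_t,\ b_t+\lambda L_s,\ S_*V_{t+1}\}\quad(t<N),
\]
and let $G_t=b_t+\lambda L_s-V_t$. Since $S_*L_s=L_s$,
\[
G_t=\max\{b_t-a_t+\lambda L_s,\ \ 0,\ \ b_t-b_{t+1}+S_*G_{t+1}\},
\]
with the last entry omitted when $t=N$. By Claim~\ref{cl:order} and backward induction, both $V_t$ and $G_t$ are monotone.

Color $(t,x)$ blue if $V_t(x)=a_t$, red if it is not blue and $G_t(x)=0$, and white otherwise. Since $V_t\le a_t$ and $G_t\ge0$, this coloring is monotone. Its risk is $V_0(0)$.

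We prove by backward induction on $t$ that
\begin{equation}\label{eq:local}
S_*V_t(x)\le S_jV_t(x)\qquad\text{for every state $x$ and coin $j$.}
\end{equation}
Let $i$ be a leader at $x$. If $x_j=x_i$, equality holds by symmetry. So assume $x_j\le x_i-1$, and consider the colors of $x\pm e_j$ at time $t$.

\emph{Case 1: $x+e_j$ is blue.} Then $V_t(x+e_i)\le a_t=V_t(x+e_j)$. Also $V_t(x-e_i)\le V_t(x-e_j)$ by \eqref{eq:chain}. Averaging gives \eqref{eq:local}.

\emph{Case 2: $x-e_j$ is red.} Then $G_t(x-e_i)\ge0=G_t(x-e_j)$. Also $G_t(x+e_i)\ge G_t(x+e_j)$ by \eqref{eq:chain}. Thus $S_iG_t(x)\ge S_jG_t(x)$. This is \eqref{eq:local}, because $S_iL_s=S_jL_s$.

\emph{Case 3: neither of the above.} Since $x-e_j\preceq x+e_j$ and the coloring is monotone, both cells are white. In particular $t<N$, so Cases 1 and 2 cover the base of the induction. Coin $i$ is still a leader at both cells. Using the induction hypothesis,
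\[
S_jV_t(x)=S_jS_iV_{t+1}(x)=S_iS_jV_{t+1}(x)\ge S_iS_*V_{t+1}(x)\ge S_iV_t(x).
\]

This proves \eqref{eq:local}. It follows that $V_t\le S_jV_{t+1}$ for all $j$ and all $t<N$. Hence, under any policy, $V_t(x(t))$ stopped at $T$ is a submartingale on input $0$. Its final value is at most the cost that the policy pays, so $R\ge V_0(0)$.
\end{proof}

\subsection*{Step 3: Adding heavy coins}

\begin{claim}[Heavy Runs]\label{cl:escape}
A run of a heavy coin can be generated as follows. With probability $1/\alpha$, generate a run of a light coin. With probability $\nu$, generate an \emph{escape}, which is a run of a heavy coin conditioned never to end. Given its past, each toss of an escape is heads with probability at least $q$.
\end{claim}

\begin{proof}
A finite run has exactly one more tail than heads. Its probability for a heavy coin is thus $1/\alpha$ times its probability for a light coin. A light run is finite almost surely, which gives the decomposition.

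Define the \emph{height} of a run as $1$ plus its number of heads minus its number of tails. From height $j$, a heavy run never ends with probability $1-\alpha^{-j}$. An escape is therefore the Markov chain that moves up from $j$ with probability
\begin{equation}\label{eq:chainup}
q\,\frac{1-\alpha^{-j-1}}{1-\alpha^{-j}}\ \ge\ q.\qedhere
\end{equation}
\end{proof}

\begin{lemma}[Extra Heavy Coins Only Help]\label{lem:weight}
For a monotone coloring, $\Pr_y[\no]$ is a nonincreasing function of $|y|$.
\end{lemma}

\begin{proof}
Under the leader schedule, the state is determined up to permutation by the sequence $\omega$ of outcomes, with heads written as $+1$ and tails as $-1$. Suppose that $\omega\le\omega'$ coordinatewise. Claim~\ref{cl:order} and the relation $x^\downarrow\preceq x^\uparrow$ show that the corresponding states satisfy $x(t)\preceq x'(t)$ at all times. If $\omega'$ stops at a red cell at time $t$, then $\omega$ meets no blue cell up to time $t$, and $x(t)$ is red. So if $\omega'$ produces the answer $\no$, then $\omega$ does too.

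Now let $y'$ be obtained from $y$ by making a light coin $i$ heavy, and use the same order of the coins for both inputs. By Claim~\ref{cl:escape}, we can make the two outcome sequences identical until coin $i$ first starts an escape on input $y'$. After that moment, every toss is heads with conditional probability at least $q$ on $y'$, and at most $q$ on $y$. Generating these tosses from common uniform random variables gives $\omega\le\omega'$. Hence $\Pr_{y'}[\no]\le\Pr_y[\no]$. Since the order of the coins is uniformly random, these probabilities depend only on the weights.
\end{proof}

\subsection*{Step 4: Bounding the expected cost from below}

In Steps 4 to 6 we take $s=1$ and use the notation of \eqref{eq:value}. Note that $d_0<0<d_1$ and
\begin{equation}\label{eq:balance}
(1-\delta_0)\Exp(d_0)+\delta_0\Exp(d_1)=1.
\end{equation}

\begin{lemma}[Lower Bound]\label{lem:lower}
Every policy with $\delta^-\le\delta_0$ and $\delta^+\le\delta_1$ has $\E_0[T]\ge H^*$.
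\end{lemma}

\begin{proof}
We may assume $\E_0[T]<\infty$. By changing $\no$ to $\yes$ with a suitable independent probability, we may also assume $\delta^-=\delta_0$. Put $c_0=\E_0[D_T\mid\no]$ and $c_1=\E_0[D_T\mid\yes]$.

Convexity gives $L_1(x)=\frac1n\sum_i\Exp(x_i)\ge\Exp(D/n)$. By \eqref{eq:change} and Jensen's inequality, $\delta_1\ge(1-\delta_0)\Exp(c_0/n)$, that is, $c_0\le d_0$. Similarly, \eqref{eq:wald} gives
\[
(1-\delta_0)\Exp(c_0)+\delta_0\Exp(c_1)\le1.
\]
Let $0<g_0\le g_1$ be the slopes of supporting lines of $\Exp$ at $d_0$ and $d_1$. Subtracting \eqref{eq:balance}, we obtain
\[
0\ \ge\ (1-\delta_0)g_0(c_0-d_0)+\delta_0g_1(c_1-d_1)\ \ge\ g_1\big[(1-\delta_0)(c_0-d_0)+\delta_0(c_1-d_1)\big],
\]
where the second inequality uses $c_0\le d_0$. Thus $\E_0[D_T]\le(1-\delta_0)d_0+\delta_0d_1$, and \eqref{eq:wald} completes the proof.
\end{proof}

\subsection*{Step 5: Attaining the bound}

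Let $\mu_0$ be the distribution on $\{\lfloor-d_0\rfloor,\lfloor-d_0\rfloor+1\}$ with mean $-d_0$. Let $\mu_1$ be the distribution on $\{\lfloor d_1\rfloor,\lfloor d_1\rfloor+1\}$ with mean $d_1$. The policy $\cP^*$ draws a pair $(K,B)$ with probability proportional to
\[
\mu_0(K)\,\mu_1(B)\,(\alpha^B-\alpha^{-K}),
\]
and then runs $\cP_{K,B}$. The pair $(0,0)$ is never drawn. The expected cost is finite on every input, because $K+B$ consecutive heads force a stop.

We compare an input $y\ne0$ with input $0$ using Claim~\ref{cl:escape}. Generate a sequence of light runs. Independently, mark each run that belongs to a heavy coin with probability $\nu$, and let $J$ be the index of the first marked run. Replacing run $J$ by an escape produces the outcomes on input $y$. For $|y|=1$, averaging over the position of the heavy coin gives
\begin{equation}\label{eq:J}
\Pr[J\ge m]=\phi(m/n),\qquad w_m:=\Pr[J=m]=\frac\nu n\,\alpha^{-\lfloor m/n\rfloor}.
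\end{equation}
For $|y|>1$ there are more marks, so $\Pr[J\ge m]\le\phi(m/n)$.

\begin{lemma}[The Profile of $\cP^*$]\label{lem:upper}
The policy $\cP^*$ has $\delta^-=\delta_0$, $\delta^+=\delta_1$ and $\E_0[T]=H^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:ruin}, with a common constant of proportionality,
\begin{equation}\label{eq:joint}
\Pr\nolimits_0[K,B,\no]\propto\mu_0(K)\mu_1(B)(\alpha^B-1),\qquad
\Pr\nolimits_0[K,B,\yes]\propto\mu_0(K)\mu_1(B)(1-\alpha^{-K}).
\end{equation}
The odds of $\no$ to $\yes$ are therefore $(\Exp(d_1)-1):(1-\Exp(d_0))$. By \eqref{eq:balance}, they equal $(1-\delta_0):\delta_0$. Given $\no$, the variable $K$ has law $\mu_0$, and given $\yes$, the variable $B$ has law $\mu_1$. So \eqref{eq:wald} gives $\E_0[T]=H^*$.

In the coupling above, the answer on $y$ is $\no$ exactly when the answer on $0$ is $\no$ and $J\ge K$. By \eqref{eq:J},
\[
\delta^+=(1-\delta_0)\,\E_{K\sim\mu_0}[\phi(K/n)]=(1-\delta_0)\Exp(d_0/n)=\delta_1.
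\]
The middle equality holds because $\phi$ is linear between consecutive multiples of $1/n$.
\end{proof}

\subsection*{Step 6: Finding the most expensive input}

An escape in an early run saves tosses. An escape in a late run costs tosses, since $D$ must climb all the way to $B$. We now weigh these two effects.

Let $\theta=\frac12\ln\alpha$ and $\chi(j)=j\coth(j\theta)$. The function $\chi$ is increasing and convex for $j>0$. The probability in \eqref{eq:chainup} equals $\sinh((j+1)\theta)/(2\cosh\theta\sinh j\theta)$. After one step of an escape from height $j\ge1$, the mean of $\chi$ is therefore
\[
\frac{(j+1)\cosh((j+1)\theta)+(j-1)\cosh((j-1)\theta)}{2\cosh\theta\,\sinh j\theta}=\chi(j)+\tanh\theta=\chi(j)+2\eps.
\]
So the chain needs $(\chi(k)-\chi(j))/(2\eps)$ steps on average to climb from $j$ to $k$. In particular, an escape raises $D$ by $c$ in expected time
\[
\sigma_c=\frac{\chi(c+1)-\chi(1)}{2\eps}.
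\]

Fix $\cP_{K,B}$ with $B\ge1$. For $0\le m<K$, let $\tau_m$ be the expected number of remaining tosses on input $0$ at the start of run $m$, and set $A_m=r_m(\tau_m-\sigma_{B+m})$. Set $A_m=0$ if $m\ge K$ or $B=0$. The coupling of Step 5 gives
\begin{equation}\label{eq:saving}
\E_0[T]-\E_y[T]=\sum_m w^y_mA_m,\qquad\text{where } w^y_m=\Pr[J=m]\text{ on input }y.
\end{equation}
Wald's identity gives $2\eps\,r_m\tau_m=r_K(K-m)-(r_m-r_K)(B+m)$. Hence, for $B\ge1$, $m<K$ and $c=B+m$,
\begin{equation}\label{eq:A}
2\eps A_m=r_K(K+B)-r_m\big(c+\chi(c+1)-\chi(1)\big).
\end{equation}

\begin{lemma}[Reduction to One Heavy Coin]\label{lem:one}
If $\cP^*$ satisfies $\E_y[T]\le\E_0[T]$ for $|y|=1$, then it does so for every $y$.
\end{lemma}

\begin{proof}
First fix $K,B\ge1$. The quantity $r_m\tau_m$ is the expected number of tosses made in runs $m$ and later, so it decreases with $m$. The quantity $r_m\sigma_{B+m}$ is a positive constant times
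\[
\frac{\chi(c+1)-\chi(1)}{c}\cdot\frac{c}{1-\alpha^{-c}},
\]
and both factors increase with $c=B+m$. Thus $A_0\ge A_1\ge\dots\ge A_{K-1}$.

Next, $A_{K-1}\le0$. Indeed, with $c=B+K-1$, the last run is a walk that starts at height $1$ and stops at $0$ or $c+1$. Conditioned on stopping at $c+1$, it is the chain \eqref{eq:chainup}, and has mean duration $\sigma_c$. Conditioned on stopping at $0$, its reflection is the same chain started at $c$, and has mean duration $(\chi(c+1)-\chi(c))/(2\eps)\le\sigma_c$. So $\tau_{K-1}\le\sigma_c$.

Let $\bar A_m$ be the average of $A_m$ over the pair $(K,B)$ drawn by $\cP^*$, and let $K_0=\lfloor-d_0\rfloor$. The sequence $\bar A_m$ is nonincreasing for $m<K_0$ and nonpositive for $m\ge K_0$. Hence there is an $m_0$ such that $\bar A_m\ge0$ for $m<m_0$ and $\bar A_m\le0$ for $m\ge m_0$.

Conditioning on the coin of run $m$ being heavy, we see that
\[
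\zeta_m:=w_m^y/w_m=|y|\cdot\E[\alpha^{-U_m}],
\]
where $U_m$ counts the earlier runs of $|y|-1$ coins chosen uniformly from the other $n-1$. For $m=nj+r$ with $0\le r<n$, exactly $r$ of those $n-1$ coins have had $j+1$ runs, and the rest have had $j$. This list, when sorted, is entrywise nondecreasing in $m$. So $\zeta_m$ is nonincreasing, and
\[
\sum_mw^y_m\bar A_m\ \ge\ \zeta_{m_0}\sum_mw_m\bar A_m\ \ge\ 0.\qedhere
\]
\end{proof}

The remaining inequality is a calculation, which we carry out in Appendix~\ref{app}.

\begin{claim}\label{cl:calc}
Under the hypotheses of Theorem~\ref{thm:linear}(b), the policy $\cP^*$ satisfies $\E_y[T]\le\E_0[T]$ for $|y|=1$.
\end{claim}

\subsection*{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:leader}]
Associate with each policy of depth at most $N$ a vector in $\mathbb R^{2N+3}$. Its first $2N+2$ coordinates are the joint probabilities of $T$ and the answer on input $0$. Its last coordinate is the average error \eqref{eq:change}. Monotone colorings produce finitely many such vectors. Let $C$ be the set obtained from their convex hull by allowing the last coordinate to increase. It is closed and convex.

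Suppose that the vector of $\cP$ is not in $C$. Then some linear functional is strictly smaller at this vector than everywhere on $C$. Its last coefficient must be nonnegative, so it is a Bayes risk of the form in Step 2. This contradicts Lemma~\ref{lem:moves}.

Hence some mixture $\cQ$ of monotone colorings has the same law as $\cP$ on input $0$, and no larger average error on inputs of weight $s$. By Lemma~\ref{lem:weight}, the error of $\cQ$ on each input of weight at least $s$ is at most this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Pad a given policy so that it always makes $N$ tosses, and apply Theorem~\ref{thm:leader}. It then suffices to consider the leader schedule with exactly $N$ tosses. By the Neyman--Pearson lemma, \eqref{eq:change} is minimized subject to $\delta^-\le\delta_0$ by a threshold test on $L_s(x(N))$. Such a test is a mixture of two monotone colorings, with final blue sets $\{L_s>\lambda\}$ and $\{L_s\ge\lambda\}$. By Lemma~\ref{lem:weight}, its worst error over $|y|\ge s$ equals \eqref{eq:change}. This proves the first assertion.

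For $s=1$ it follows that every policy of depth $N$ satisfies
\[
\lambda\delta^-+\delta^+\ge\E_0\big[\min\{\lambda,L_1(x(N))\}\big],
\]
where $x(N)$ is the state under the leader schedule. Equality holds for the tests with threshold $\lambda$. As $\delta^-$ ranges from $0$ to $1$, the error $\delta^+$ of the threshold test ranges continuously from $1$ to $0$, so some threshold test has $\delta^-=\delta^+$. The least worst-case error is therefore
\begin{equation}\label{eq:minimax}
\max_{\lambda\ge0}\ \frac{\E_0[\min\{\lambda,L_1(x(N))\}]}{1+\lambda}.
\end{equation}
For $m\ge(N-2h)^+$, the reflection principle shows that $\binom N{h+m}-\binom N{h+m+1}$ outcome sequences have $h$ heads and $\min_tD_t=-m$. Substituting \eqref{eq:L1} gives \eqref{eq:depth}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Part (a) is Lemmas~\ref{lem:lower} and~\ref{lem:upper}. For part (b), every policy meeting the error bounds has $\max_y\E_y[T]\ge\E_0[T]\ge H^*$. By Claim~\ref{cl:calc} and Lemma~\ref{lem:one}, both inequalities are equalities for $\cP^*$.
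\end{proof}

\begin{remark}[Leading Constants at Fixed Error]
Fix $\eps$ and $\delta<1/2$, let $n\to\infty$, and put $\kappa=-\Log(\delta/(1-\delta))$. Theorem~\ref{thm:linear} gives the optimal expected cost as $(1-\delta)\kappa n/(2\eps)+O(1)$. The optimal depth is $(1+o(1))\kappa n/(2\eps)$. To see this, take $N=\lfloor cn\rfloor$. On input $0$, the index $m$ of the last run satisfies $m/n\to2\eps c$ in probability, while $D_N+m$ is bounded in probability. By \eqref{eq:L1}, $L_1\to\phi(2\eps c)$ in probability. So \eqref{eq:minimax} tends to $\phi(2\eps c)/(1+\phi(2\eps c))$, which equals $\delta$ exactly when $2\eps c=\kappa$.
\end{remark}

\begin{remark}[Few Coins]\label{rem:small}
Claim~\ref{cl:calc} is false without some restriction. For $n=2$ and $p=\delta=1/3$, the policy $\cP^*$ mixes $\cP_{2,1}$ and $\cP_{2,2}$ with probabilities $7/12$ and $5/12$. Its expected cost is $11/4$ on input $0$, and $11/4+1/42$ on inputs of weight one.
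\end{remark}

\section{Generalizations and Future Work}

Our lower bounds for OR use only the zero input and its $n$ neighbors. They therefore apply to every Boolean function of sensitivity $n$: fix the other bits, simulate queries to them with private randomness, and relabel outcomes where necessary. Thus \eqref{eq:depth}, and \eqref{eq:value} in the range \eqref{eq:range}, are the best possible lower bounds for noisy computation in terms of sensitivity.

The case of OR left open is the worst-case expected cost outside \eqref{eq:range}, or with unequal error bounds. There the cost on nonzero inputs may enter the Bayes risk. The function $G_t$ of Step 2 then need not be monotone, so the second local move requires a new argument.

A natural next function is majority. A coin with the median count remains a median after one toss of a coin with a different count, so the interchange in Case 3 is still available. We do not have analogues of the other two moves. It would also be interesting to treat asymmetric biases. In that setting one toss can overtake the leader, and Claim~\ref{cl:escape} no longer holds.

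\appendix
\section{Proof of Claim~\ref{cl:calc}}\label{app}

Throughout, $|y|=1$ and $\delta_0=\delta_1=\delta$. We treat the two conditions in \eqref{eq:range} separately.

\paragraph{Case 1: $n\ge27(1-\delta)/(1-2\delta)$.}
Put
\[
\kappa=-d_0/n,\qquad u=1-\phi(\kappa)=\frac{1-2\delta}{1-\delta},\qquad v=(\kappa-1)^+.
\]
The hypothesis says that $nu\ge27$.

Write $\chi(j)=j+2\eta(j)$, where $\eta(j)=j/(\alpha^j-1)$ is decreasing. For $c\ge1$,
\[
X:=c+\chi(c+1)-\chi(1)=2c-2\eta(1)+2\eta(c+1)\le2c.
\]
Consequently
\[
\frac X{1-\alpha^{-c}}=X+\frac X{\alpha^c-1}\le2c-\frac2{\alpha-1}+4\eta(c).
\]
By \eqref{eq:ruin}, $r_m\le r_K/(1-\alpha^{-c})$ for $c=B+m$. So \eqref{eq:A} gives, for $B\ge1$ and $m<K$,
\begin{equation}\label{eq:Alow}
2\eps A_m\ge r_K\Big[(K-1-2m)+\Big(1+\frac2{\alpha-1}-B\Big)-4\eta(B+m)\Big].
\end{equation}

We sum this against the weights $w_m=\phi(m/n)-\phi((m+1)/n)$. By the AM--GM inequality, $(\alpha^c-1)/(\alpha-1)\ge c\,\alpha^{(c-1)/2}$. Since $w_m\le\nu/n$,
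\[
\sum_{m<K}w_m\,\eta(B+m)\le\frac\nu n\cdot\frac1{(\alpha-1)(1-\alpha^{-1/2})}\le\frac2{n(\alpha-1)}.
\]
Also,
\[
\sum_{m<K}w_m=1-\phi(K/n),\qquad \sum_{m<K}w_m(K-1-2m)=n\gamma(K/n),
\]
where $\gamma(z)=-\int_0^z(z-2t)\phi'(t)\,dt$. On the interval $(j,j+1)$,
\begin{equation}\label{eq:gamma}
\gamma'(z)=1-\phi(z)+z\phi'(z)=1-\alpha^{-j}(1+j\nu).
\end{equation}
Thus $\gamma$, like $\phi$, is linear between consecutive integers.

Now average over $(K,B)$. The factor $r_K$ in \eqref{eq:Alow} turns this average into $1-\delta$ times an expectation conditioned on the answer $\no$ on input $0$. Pairs with $B=0$ contribute nothing. Under this conditioning, \eqref{eq:joint} shows that $K$ and $B$ are independent, that $K$ has law $\mu_0$ with mean $n\kappa$, and that $B$ has law proportional to $(\alpha^B-1)\mu_1(B)$. Let $b^*$ be the mean of this last law. From \eqref{eq:saving} we obtain
\begin{equation}\label{eq:main}
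\frac{2\eps}{1-\delta}\big(\E_0[T]-\E_y[T]\big)\ \ge\ n\gamma(\kappa)+u\Big(1+\frac2{\alpha-1}-b^*\Big)-\frac8{n(\alpha-1)}.
\end{equation}

\emph{Bounding $\gamma(\kappa)$.} The right side of \eqref{eq:gamma} is the probability of at least two successes in $j+1$ independent trials with success probability $\nu$. It vanishes for $j=0$. For $j\ge1$, split the trials into two groups of sizes $i$ and $i'$, as equal as possible, so that $ii'\ge\frac29(j+1)^2$. Require a success in each group. By concavity of $1-\phi$, for $z\in(j,j+1)$ with $z\le\kappa$,
\[
\gamma'(z)\ge(1-\alpha^{-i})(1-\alpha^{-i'})\ge\tfrac29(1-\alpha^{-j-1})^2\ge\tfrac29\,(uz/\kappa)^2.
\]
Integrating from $1$ to $\kappa$ when $\kappa>1$ gives, in all cases,
\begin{equation}\label{eq:gammalow}
\gamma(\kappa)\ge\tfrac2{27}u^2v.
\end{equation}

\emph{Bounding $b^*$.} Let $b$ be the mean of the law proportional to $\alpha^B\mu_1(B)$. This law lives on two consecutive integers, so $\phi(b)=1/\Exp(d_1)\ge\delta$. Since $\phi(\kappa)\ge\phi(1+v)$ and $\phi(1+v)\le1/\alpha$,
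\[
\phi(b)\ge\delta=\frac{\phi(\kappa)}{1+\phi(\kappa)}\ge\frac{\phi(1+v)}{1+1/\alpha}.
\]
We have $-\phi'/\phi\ge\nu$ wherever the derivative exists. Therefore $b\le1+v+\nu^{-1}\ln(1+1/\alpha)$.

The law that defines $b^*$ is obtained from the law that defines $b$ by reweighting with $1-\alpha^{-B}$. If $\lfloor d_1\rfloor=0$, then $b^*=1$. Otherwise, the reweighting multiplies the probability of the larger value by at most $(1-\alpha^{-2})/(1-\alpha^{-1})=1+1/\alpha$. In both cases,
\begin{equation}\label{eq:bstar}
b^*-1\le(1+1/\alpha)(b-1)^+\le2v+\frac{(\alpha+1)\ln(1+1/\alpha)}{\alpha-1}\le2v+\frac{1.4}{\alpha-1}.
\end{equation}
The last step holds because $(\alpha+1)\ln(1+1/\alpha)$ decreases in $\alpha$ and equals $2\ln2$ at $\alpha=1$.

Substituting \eqref{eq:gammalow} and \eqref{eq:bstar}, the right side of \eqref{eq:main} is at least
\[
2uv\Big(\frac{nu}{27}-1\Big)+\frac{0.6\,nu-8}{n(\alpha-1)},
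\]
which is positive because $nu\ge27$.

\paragraph{Case 2: $n\ge2$ and $\delta\le p^2/100$.}
On input $y$, each toss increases $\sum_i(2y_i-1)x_i$ by $2\eps$ in expectation. Wald's identity gives $2\eps\,\E_y[T]\le\E_y\sum_i|x_i(T)|$. If $M$ runs have been completed at time $T$, then $M\le J$ and
\[
\sum_i|x_i(T)|\le M+(D_T+M)\le B+2J.
\]
By \eqref{eq:J}, $\E[J]=\sum_{m\ge1}\phi(m/n)=\frac n{4\eps}-\frac12$. Since $\Log\le\log_\alpha$, we also have $B\le d_1+1\le\log_\alpha(1/\delta)+1$. Together with \eqref{eq:value}, this gives
\[
2\eps\,\E_y[T]\le\log_\alpha\frac1\delta+\frac n{2\eps},\qquad
2\eps\,\E_0[T]\ge n(1-\delta)\log_\alpha\frac{1-\delta}\delta-\delta\log_\alpha\frac1\delta.
\]
Put $\ell=\ln(1/\delta)$. We use $(1-\delta)\ln(1-\delta)\ge-\delta$ and $\frac{\ln\alpha}{2\eps}=\ln\alpha+\frac{2\ln\alpha}{\alpha-1}\le\ln\alpha+2$. For $n\ge2$,
\begin{align*}
2\eps\ln\alpha\,\big(\E_0[T]-\E_y[T]\big)&\ge n\big[(1-\delta)\ell-\delta-\ln\alpha-2\big]-(1+\delta)\ell\\
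&\ge\frac n2\big[\ell-2\ln\alpha-4-(3\delta\ell+2\delta)\big].
\end{align*}
Since $\delta\le p^2/100\le\alpha^{-2}/100$, we have $\ell\ge2\ln\alpha+4.6$ and $3\delta\ell+2\delta<0.2$. The last bracket is therefore positive. \qed

\end{document}
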